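# MEAN DIRECTIONS OF INTERACTIVE RANDOM SEARCH WITH A COLLECTIVE DECISION-MAKER

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Mikhalevich's interactive random search is considered when the comparisons of each step are made by a randomly drawn member of a committee. The question is which vector fields can be the mean direction of the search in $E^n$, $n\ge2$. The committee may have any finite size. Its members have smooth strongly convex loss functions whose unconstrained minima lie outside the admissible set.

Locally, a smooth field of length less than one is a mean direction if and only if its divergence is negative. On a whole convex body, and up to a constant factor, the answer depends only on the divergence. Negative divergence suffices in the plane, but a further, nonlocal restriction appears for $n\ge3$. Up to changes of coordinates and time, the phase portraits on a smooth convex body are exactly those that contract some volume form. Under one equality constraint even this restriction disappears.

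## Contents

1. Introduction
2. The basic construction of a committee
3. Generalizations to the whole admissible set
4. Stability analysis

References

## 1. INTRODUCTION

A budget, an energy plan or the capacity of a treatment plant is seldom chosen by one person. An interactive method for such a problem receives answers from several people. Each may be consistent while the answers taken together are not.

Mikhalevich [13] proposed a random search that only asks the decision-maker (DM) to compare nearby decisions. He suggested that its tolerance of random errors would help in collective problems, when the inconsistency can be regarded as error. Here we ask what the convexity of the individual preferences implies, by itself, about the collective search.

Let $D\subset E^n$, $n\ge2$, be the compact convex set of admissible decisions. Until Section 4 it has nonempty interior. "Smooth" means $C^\infty$, and a smooth function on $D$ is the restriction of one on $E^n$.

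A *committee on $D$* consists of finitely many smooth strongly convex functions $u_i$ on $E^n$, none having a critical point in $D$, and weights $w_i>0$ with sum 1. Member $i$ prefers smaller values of $u_i$. Put $\nu_i=\nabla u_i/|\nabla u_i|$.

At step $s$, member $i$ is drawn with probability $w_i$, and $\theta^s$ is drawn independently and uniformly from the unit sphere. This member compares $x^{s-1}\pm\gamma\theta^s$ with $x^{s-1}$, and $\gamma$ is reduced until one of the two is accepted. The accepted direction $\xi^s$ and the next point are almost surely

$$\xi^s=-\operatorname{sign}\big(\nu_i(x^{s-1})\cdot\theta^s\big)\,\theta^s,\qquad x^s=\pi_D(x^{s-1}+\rho_s\xi^s).\tag{1}$$

Here $\pi_D$ is the projection on $D$. The steps $\rho_s>0$ are deterministic, with $\sum\rho_s=\infty$ and $\sum\rho_s^2<\infty$. By rotational symmetry, as in [13], the conditional mean of $\xi^s$ is $kF(x^{s-1})$, where $k=E|\theta_1|$ and

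$$F(x)=-\sum_i w_i\nu_i(x).\tag{2}$$

We call $F$ the *mean direction* of the committee. On the event that the iterates eventually stay in a compact subset of the interior of $D$, they almost surely follow the solutions of $\dot x=kF(x)$ asymptotically, over time intervals of any fixed length [4, Propositions 4.1 and 4.2].

The field (2) also occurs in the voting procedures of Hylland and Zeckhauser [11] and of Benjamin, Heffetz, Kimball and Szembrot [5]. Its zeros are the directional equilibria of Chung and Duggan [7]. Garg, Kamble, Goel, Marn and Munagala [9] prove convergence of iterative local voting for special classes of utilities, and record the general convergence question as open. Recent comparison methods such as [16] concern a single preference relation. I know of no earlier description of the class of fields (2).

Two restrictions are immediate. Write $P_e=\mathrm{Id}-ee^T$ for a unit vector $e$. The classical formula for mean curvature, $\operatorname{div}\nu=\operatorname{tr}(P_\nu\nabla^2u\,P_\nu)/|\nabla u|$, gives

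$$|F|\le1,\qquad \operatorname{div}F<0.\tag{3}$$

Are there any others? This is the counterpart of the question answered for aggregate excess demand by Sonnenschein, Mantel and Debreu [17, 12, 8], and studied locally for market demand in [6]. The difficulty here is that the weights are constant and each summand has length one, so the intensity of a member's preference cannot be adjusted.

Theorem 1 gives the local answer. Theorems 2 and 4 concern the whole set $D$, and Theorem 3 determines all phase portraits. Theorem 5 returns to the error model of [13].

## 2. THE BASIC CONSTRUCTION OF A COMMITTEE

The members will come in pairs with nearly opposite interests, $u^\pm=\pm e\cdot x+\varepsilon f(x)$. Their normals add up to approximately $2\varepsilon P_e\nabla f$. We first represent a given field as a sum of such terms, and then remove the error by solving an elliptic system.

A *shear* is a field $(e\cdot x)^jw$ with $|e|=1$, $w\perp e$ and $j\ge0$. The decomposition into shears below is the real form of a lemma of Andersén [2].

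**Lemma 1.** A smooth divergence-free field $V$ on $D$ has a smooth divergence-free extension to $E^n$ which, on every ball, is a $C^2$-limit of finite sums of shears.

**Proof:**

Assume first that $0\in D$. Extend $V$ smoothly in any way and put

$$a_{jl}(x)=\int_0^1t^{n-2}\big(V_j(tx)x_l-V_l(tx)x_j\big)\,dt .$$

On $D$ we have $\sum_l\partial_la_{jl}=\int_0^1\frac{d}{dt}\big(t^{n-1}V_j(tx)\big)dt=V_j$. Since $a$ is skew-symmetric, the left side defines a divergence-free extension. Approximating $a$ in $C^3$ by skew-symmetric polynomial matrices gives divergence-free polynomial approximations. A translation removes the assumption $0\in D$.

It remains to show that the shears of degree $j$ span the homogeneous divergence-free polynomial fields of degree $j$. This is clear for $j=0$. For $j\ge1$ use the inner product $\langle A,Q\rangle=\sum_lA_l(\partial)Q_l$, for which

$$\langle(e\cdot x)^jw,Q\rangle=j!\,w\cdot Q(e).$$

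If $Q$ is orthogonal to all shears, then $Q(x)$ is parallel to $x$. Hence $Q=q(x)x$ with $q$ a polynomial, and $\operatorname{div}Q=(n+j-1)q$. If $Q$ is also divergence-free, it is zero. ∎

Let $B$ be a closed ball, centered at $0$, with $D$ in its interior.

**Lemma 2.** Let $e_1,\dots,e_l$ be unit vectors. Let $g_1,\dots,g_l$ be smooth, with $\nabla^2g_i$ nonnegative on $e_i^\perp$ throughout $B$. For every $c>0$, the field $cx+\sum P_{e_i}\nabla g_i$ is a finite sum of terms $P_e\nabla f$, with $f$ smooth and $\nabla^2f$ positive definite on $B$. Every $e_i$ occurs among the vectors $e$.

**Proof:**

Complete each $e_i$ to an orthonormal basis, and put $b=c/(l(n-1))$. Assign the function $b|x|^2/2$ to each new basis vector. Assign $g_i+b|x|^2/2+C(e_i\cdot x)^2$ to $e_i$. For large $C$ its Hessian is positive definite on $B$, and $P_{e_i}$ annihilates the gradient of the last term. The projections $P_e$ over an orthonormal basis add up to $(n-1)\mathrm{Id}$, so the sum is as required. ∎

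Let $I$ consist of the coordinate unit vectors and their normalized pairwise sums. Define an operator on vector fields by

$$\Lambda v=\sum_{e\in I}P_e\nabla\operatorname{div}(P_ev).$$

It satisfies the Legendre–Hadamard condition: $\sum_{e\in I}(\eta\cdot P_e\zeta)^2>0$ for all nonzero $\eta,\zeta$. Indeed, if this sum is zero, the quadratic form

$$e\mapsto(\eta\cdot\zeta)|e|^2-(\eta\cdot e)(\zeta\cdot e)$$

vanishes on $I$, hence identically. Its trace gives $\eta\cdot\zeta=0$. Then $(\eta\cdot e)(\zeta\cdot e)\equiv0$, which is impossible.

We use two standard facts about such systems [1; 10, Chapter 5]. Fix $0<\alpha<1$.

(A) A homogeneous second-order operator with constant coefficients satisfying the Legendre–Hadamard condition maps $\{v\in C^{3,\alpha}(B):v|_{\partial B}=0\}$ isomorphically onto $C^{1,\alpha}(B)$.

(B) A $C^{3,\alpha}$ solution of a smooth nonlinear second-order system is smooth in the interior if the linearization at that solution satisfies this condition.

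**Lemma 3.** Let $Z_0$ be a smooth field on $B$ with $\operatorname{div}Z_0=-\varphi(x_1,x_2)$, where $\varphi$ is smooth and positive on $E^2$. Let $a\in E^n$, $|a|<1$. There is $\kappa_0>0$ such that $a+\kappa Z$ is the mean direction of a committee on $D$ whenever $Z$ is smooth, $\|Z-Z_0\|_{C^2(B)}<\kappa_0$ and $0<\kappa<\kappa_0$.

**Proof:**

*The linear problem.* Choose $c>0$ with $2nc<\min_B\varphi$, and choose $g(x_1,x_2)$ with $\partial_1^2g=\varphi-2nc$. The field $G=(\partial_1g,0,\dots,0)$ equals $P_e\nabla g$ for the second coordinate vector $e$, and $\nabla^2g\ge0$ on $e^\perp$ throughout $B$. We have

$$-Z_0=2cx+G+V,\qquad\operatorname{div}V=0 .$$

Apply Lemma 2 to $cx$, using the vectors of $I$ and zero functions $g_i$. For each $e\in I$, mark one resulting term $P_e\nabla f$.

By Lemma 1 and (A), there is a sum of shears $V_0$ for which $v_0=\Lambda^{-1}(V-V_0)$ is as small as we wish in $C^{3,\alpha}$. Choose it so that $f+\operatorname{div}(P_ev_0)$ has positive definite Hessian on $B$ for every marked term.

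A shear equals $P_e\nabla[(e\cdot x)^j(w\cdot x)]$, and the function in brackets is affine on hyperplanes orthogonal to $e$. So Lemma 2 also applies to $cx+G+V_0$.

List the terms from both applications as $P_{e_i}\nabla f_i$, $i=1,\dots,l$. Put $f_i^v=f_i+\operatorname{div}(P_{e_i}v)$ for marked terms, and $f_i^v=f_i$ for the others. Then

$$\sum_iP_{e_i}\nabla f_i^v=-Z_0+\Lambda(v-v_0),\tag{4}$$

and all $f_i^{v_0}$ have positive definite Hessians on $B$.

*The exact problem.* Let $N(p)=p/|p|$ and

$$Q_e(\varepsilon,p)=\frac{N(e+\varepsilon p)+N(-e+\varepsilon p)}{2\varepsilon}.$$

The numerator vanishes at $\varepsilon=0$. Thus $Q_e$ is smooth for $|\varepsilon p|<1$, and $Q_e(0,p)=P_ep$. The map

$$\Psi(\varepsilon,v)=\sum_iQ_{e_i}(\varepsilon,\nabla f_i^v)$$

is continuously differentiable near $(0,v_0)$ in the spaces of (A). By (4), $\Psi(0,v_0)=-Z_0$, and the derivative in $v$ there is $\Lambda$.

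By the implicit function theorem, $\Psi(\varepsilon,v)=Y$ has a solution $v$ near $v_0$ for all small $\varepsilon$ and all $Y$ near $-Z_0$. The Hessians of the $f_i^v$ remain positive definite. The linearization has coefficients close to those of $\Lambda$, so by (B), $v$ is smooth inside $B$ when $Y$ is smooth.

*The members.* Give weight $(1-|a|)/(2l)$ to each of the functions $\pm e_i\cdot x+\varepsilon f_i^v$, with $\varepsilon>0$. If $a\ne0$, give weight $|a|$ to $-a\cdot x/|a|+\varepsilon^2|x|^2$. For small $\varepsilon$ no gradient vanishes on $B$.

The last member contributes $a+\varepsilon^2r_\varepsilon$ to (2), with $r_\varepsilon$ smooth and bounded in $C^2(B)$. If $a=0$, put $r_\varepsilon=0$. With $\kappa=(1-|a|)\varepsilon/l$ we obtain

$$F=a+\varepsilon^2r_\varepsilon-\kappa\Psi(\varepsilon,v).$$

For small $\kappa_0$ we may take $Y=-Z+\varepsilon^2r_\varepsilon/\kappa$. This gives $F=a+\kappa Z$.

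Finally, each function $u$ constructed inside $B$ must be extended to $E^n$. Take concentric balls of radii $R_1<R_2$ inside $B$, the smaller containing $D$. Let $\chi$ be a smooth cutoff, equal to 1 on the larger ball and supported inside $B$. Let $\psi$ be smooth and convex, zero on $[0,R_1^2]$, with $\psi'>0$ beyond. For large $C$, the function $\chi u+C\psi(|x|^2)$ is strongly convex on $E^n$ and agrees with $u$ on $D$. ∎

It follows that (3) contains all the local restrictions, except possibly at points where every member has the same normal.

**Theorem 1.** Let $Z$ be a smooth field near $x_0\in E^n$, $n\ge2$, with $|Z(x_0)|<1$. Then $Z$ is the mean direction of a committee on some ball centered at $x_0$ if and only if $\operatorname{div}Z(x_0)<0$.

**Proof:**

Necessity is (3). Conversely, the fields $Z_r(x)=(Z(x_0+rx)-Z(x_0))/r$ converge in $C^2(B)$, as $r\to0$, to a linear field with negative divergence. Apply Lemma 3 with $D$ the unit ball, $a=Z(x_0)$ and $\kappa=r$. For small $r$ it gives a committee with mean direction $Z(x_0+rx)$. Now replace each $u_i(x)$ by $u_i((x-x_0)/r)$. ∎

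## 3. GENERALIZATIONS TO THE WHOLE ADMISSIBLE SET

A constant factor in $F$ changes only the speed of the mean motion. Let $\mathcal M(D)$ be the set of positive multiples of mean directions on $D$. It is a convex cone, since two committees can be merged with any relative weights.

**Theorem 2.** Let $Z$ be a smooth field on $D$.

(a) If $\operatorname{div}Z=-\varphi(x_1,x_2)$ with $\varphi$ smooth and positive on $E^2$, then $Z\in\mathcal M(D)$. In particular this holds when $\operatorname{div}Z$ is a negative constant.

(b) For $n=2$, $Z\in\mathcal M(D)$ if and only if $\operatorname{div}Z<0$ on $D$.

(c) For every $n\ge2$, membership in $\mathcal M(D)$ depends only on $\operatorname{div}Z$.

**Proof:**

In (a), the field $Z+(\int_0^{x_1}\varphi(t,x_2)\,dt,0,\dots,0)$ is divergence-free. By Lemma 1, $Z$ therefore extends to $B$ with divergence $-\varphi$, and Lemma 3 applies. Part (b) follows from (a) and (3), because a positive smooth function on $D$ has a positive smooth extension.

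For (c), let $F$ be a mean direction with $\operatorname{div}F=\operatorname{div}Z$. We perturb its first member $u$ so that $\operatorname{div}F$ rises by almost exactly a constant.

Replacing $u$ by $u+tf$ changes its normal $\nu$ by $tP_\nu\nabla f/|\nabla u|+O(t^2)$. On each level surface $\Sigma$ of $u$, the coarea formula gives

$$\operatorname{div}\frac{P_\nu\nabla f}{|\nabla u|}=|\nabla u|\operatorname{div}_\Sigma\frac{\nabla_\Sigma f}{|\nabla u|^2}.\tag{5}$$

Consider an interval of levels above $\min u$ which contains $u(D)$ in its interior. The corresponding surfaces are compact and connected. None lies in $D$, since its convex hull contains the minimizer of $u$.

Choose a smooth $\chi\ge0$ whose zero set is $D$. There is a smooth function $b$ of the level such that $g=-1+b(u)\chi$ satisfies $\int_\Sigma g\,|\nabla u|^{-1}dA=0$ on each surface. This is the solvability condition for making the weighted Laplacian (5) equal to $g$. The solution $f$ with zero mean on each surface is unique and depends smoothly on the level. Cut $f$ off outside a neighborhood of $D$.

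For small $t>0$, replacing $u$ by $u+tf$ gives a committee. Its mean direction $F_t$ satisfies, on $D$,

$$\operatorname{div}F_t=\operatorname{div}F+w_1t+t^2g_t ,$$

where the $g_t$ are smooth and, after a fixed cutoff, bounded in $C^2(E^n)$. By Lemma 3, the field

$$Y_t=-\frac{w_1}{2n}\,x-t\Big(\int_0^{x_1}g_t(\tau,x_2,\dots,x_n)\,d\tau,\ 0,\dots,0\Big)$$

belongs to $\mathcal M(D)$ for small $t$. The field $Z-F_t-tY_t$ has constant divergence $-w_1t/2$, so it belongs to $\mathcal M(D)$ by (a). Thus $Z$ is a sum of three elements of the cone. ∎

For example, a positive multiple of the Lorenz field is exactly the mean direction of a committee on any given ball in $E^3$. By (c), the divergence-free part of a field in $\mathcal M(D)$ is entirely unrestricted.

Let us now describe the phase portraits. Fields $X$ and $F$ on $D$ are *orbitally equivalent* if $F\circ\Phi=\tau\,\Phi'X$ for a smooth diffeomorphism $\Phi$ of $D$ and a smooth function $\tau>0$.

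We use Moser's theorem [14] in its version with boundary [3]. If $\partial D$ is smooth, every positive smooth function with mean 1 on $D$ is the Jacobian determinant of a smooth diffeomorphism of $D$.

**Theorem 3.** Let $D\subset E^n$, $n\ge2$, be a convex body with smooth boundary. For a smooth field $X$ on $D$ the following are equivalent:

(i) $X$ is orbitally equivalent to the mean direction of a committee on $D$;

(ii) $\operatorname{div}(\lambda X)<0$ on $D$ for some smooth $\lambda>0$;

(iii) $\int\operatorname{div}X\,d\omega<0$ for every invariant probability measure $\omega$ on $D$.

Here invariance means that $\int X\cdot\nabla g\,d\omega=0$ for all smooth $g$.

**Proof:**

If $Z\circ\Phi=\Phi'Y$ and $J=|\det\Phi'|$, the change of variables formula gives

$$J\,(\operatorname{div}Z)\circ\Phi=\operatorname{div}(JY).\tag{6}$$

By (3) and (6), (i) implies (ii) with $\lambda=\tau J$.

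Assume (ii), and scale $\lambda$ so that $J=-\operatorname{div}(\lambda X)$ has mean 1. Take $\Phi$ with Jacobian $J$, put $Y=\lambda X/J$, and define $Z$ by $Z\circ\Phi=\Phi'Y$. By (6), $\operatorname{div}Z=-1$. Theorem 2(a) now gives (i).

With $\lambda=e^g$, condition (ii) says that $\operatorname{div}X+X\cdot\nabla g<0$ for some smooth $g$. Integration gives (iii).

If (ii) fails, the affine space of functions $\operatorname{div}X+X\cdot\nabla g$ misses the open cone of negative functions in $C(D)$. By the Hahn–Banach theorem, some probability measure $\omega$ gives all these functions nonnegative integrals. Replacing $g$ by its real multiples shows that $\omega$ is invariant. Taking $g=0$ shows that (iii) fails. ∎

It remains to decide whether Theorem 2(b) extends to $n\ge3$. It does not. The proof rests on the following interpretation of the divergence.

Fix one member $u$, with normal $\nu$. Write $B_R$ for the closed ball of radius $R$ about $0$, and assume that $u$ has no critical point in $B_4$. In the rest of this section, $c$ and $C$ are positive constants depending only on $n$.

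Give the oriented lines the measure $d\theta\,dy$, where $\theta$ is uniform on the sphere and $y\in\theta^\perp$. Let $\mu(S)$ be the measure of the lines whose most preferred point lies in $S$.

We have $k\nu=E[\operatorname{sign}(\theta\cdot\nabla u)\,\theta]$. Along each line the sign jumps from $-1$ to $1$ at the most preferred point. Integration by parts along lines therefore gives a formula of Crofton type:

$$\mu(S)=\frac k2\int_S\operatorname{div}\nu\,dx,\qquad S\subset B_4.\tag{7}$$

Fix $0<r_0\le1/4$ so that every closed half-space containing exactly a quarter of the volume of $B_4$ misses $B_{r_0}$. For $z\in B_{r_0}$ and $1\le R\le3$, put

$$h_z(x)=\nu(z)\cdot(z-x),\qquad\delta_z(R)=\max\{h_z(x):x\in B_R,\ u(x)\ge u(z)\}.$$

The number $\delta_z(R)$ measures how far the indifference surface through $z$ is from being flat. It is positive by strict convexity. For $x\in B_R$,

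$$h_z(x)<0\ \Rightarrow\ u(x)>u(z),\qquad h_z(x)>\delta_z(R)\ \Rightarrow\ u(x)<u(z).\tag{8}$$

**Lemma 4.** There is $m_0>0$, depending only on $n$, such that $\mu(B_4)<m_0$ implies $\delta_z(3)\le1/4$ for all $z\in B_{r_0}$.

**Proof:**

Otherwise there are functions $u_j$ with $\mu_j(B_4)\to0$ and points $z_j$ violating the conclusion. We pass to subsequences freely.

Let $K_j$ be sublevel sets of $u_j$ in $B_4$, each having at least a quarter of its volume. Let $K$ be their Hausdorff limit, a convex body.

Suppose that a segment with both ends in $\operatorname{int}B_4\setminus K$ meets $K$. Moving its ends slightly toward an interior point of $K$, we may suppose that it meets $\operatorname{int}K$. For large $j$, all segments in a fixed neighborhood of it then meet $K_j$ and have their ends outside $K_j$. Each contains the minimum of $u_j$ on its line, contrary to $\mu_j(B_4)\to0$. Thus $\operatorname{int}B_4\setminus K$ is convex. By separation, $K$ is the intersection of $B_4$ with a half-space.

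Apply this first to the sublevel sets having exactly a quarter of the volume. For large $j$ they miss $B_{r_0}$, and so they are contained in $\{u_j\le u_j(z_j)\}$. We may therefore apply it again to these larger sets.

Let $z_j\to z$ and $h_{z_j}\to h$. The limit of the larger sets contains $z$ and lies in $\{h\ge0\}$, and $h(z)=0$. Hence it equals $B_4\cap\{h\ge0\}$. For large $j$ it follows that $u_j<u_j(z_j)$ on $B_3\cap\{h\ge1/8\}$. This contradicts the choice of $z_j$. ∎

For an affine function $h$ write $\|h\|=\max_{B_1}|h|=|h(0)|+|\nabla h|$.

**Lemma 5.** Let $\mu(B_4)<m_0$, and let $z,z'\in B_{r_0}$ with $u(z')\le u(z)$. For $1\le R\le3$ and $|x|<R$,

$$\|h_z-h_{z'}\|\le C\,\frac{|h_z(x)|+|h_{z'}(x)|+\delta_{z'}(R)}{R-|x|}.\tag{9}$$

Moreover,

$$\|h_z-h_{z'}\|\le C\big(|h_z(0)-h_{z'}(0)|+\delta_{z'}(1)\big).\tag{10}$$

**Proof:**

Write $h=h_z$, $h'=h_{z'}$ and $\delta=\delta_{z'}(R)\le1/4$. At the point $-\nu(z')$ we have $h'-\delta\ge1/2$ and $h\le5/4$. By (8) and continuity, $h\ge0$ on $B_R\cap\{h'\ge\delta\}$. The Lagrange multiplier rule gives $\lambda\ge0$ such that

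$$A=h-\lambda(h'-\delta)\ge0\quad\text{on }B_R .$$

Evaluation at $-\nu(z')$ gives $\lambda\le3$. Since $A$ is affine and nonnegative, and $h,h'$ have unit gradients,

$$|\lambda-1|\le|\nabla A|\le A(0)/R,\qquad A(x)\ge A(0)\,(1-|x|/R).$$

The identity $h-h'=A+(\lambda-1)h'-\lambda\delta$ now gives $\|h-h'\|\le4A(0)+3\delta$, and (9) follows.

For (10), take $R=1$ and evaluate the same identity at $0$. Since $|h'(0)|\le1/4$, we get $A(0)\le|h(0)-h'(0)|+A(0)/4+3\delta$. ∎

**Theorem 4.** Let $n\ge3$. For every $Z\in\mathcal M(D)$ and all concentric balls $B(x,r)\subset B(x,R)\subset D$,

$$\int_{B(x,r)}|\operatorname{div}Z|\le C\Big(\frac rR\Big)^{n-2}\int_{B(x,R)}|\operatorname{div}Z|,\tag{11}$$

where $C$ depends only on $n$. The exponent cannot be increased. In particular, some smooth fields with negative divergence on $D$ do not belong to $\mathcal M(D)$.

**Proof:**

All members contribute to the divergence with the same sign. By scaling and (7), it suffices to prove $\mu(B_r)\le Cr^{n-2}\mu(B_4)$ for one member and $r\le r_0$. The lines meeting $B_r$ have measure at most $Cr^{n-1}$, so we may assume that $\mu(B_4)<m_0$.

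*Choice of a scale.* Put $L=2^{n+2}$ and $R_j=3-2^{1-j}$, $j\ge0$. For each $z\in B_r$ there is a first $j$ with $\delta_z(R_{j+1})\le L\delta_z(R_j)$, because $\delta_z$ is positive and bounded. Let $S_j$ be the set of points with this first index.

Fix $j$, and put $\eta=2^{-j}=R_{j+1}-R_j$. For $z\in S_j$ write $d_z=\delta_z(R_j)\le1/4$. Then

$$\delta_z(1)\le L^{-j}d_z,\qquad\delta_z(R_{j+1})\le Ld_z.\tag{12}$$

Define the convex set $T_z=\{x:|x|\le R_j+\eta/2,\ |h_z(x)|\le2d_z\}$.

*Many lines have their minimum in $T_z$.* Choose $x_0\in B_{R_j}$ with $h_z(x_0)=d_z$ and $u(x_0)\ge u(z)$. The set

$$\{a:|a-x_0|\le\eta/2,\ |h_z(a)-d_z|\le d_z/2\}\subset T_z$$

is symmetric about $x_0$. On the half where $\nu(x_0)\cdot(a-x_0)>0$ we have $u(a)>u(z)$. This half has volume at least $c\eta^nd_z$.

Next let $b=z+(w-z)/100$, where $w\in B_1$ and $d_z<h_z(w)<2d_z$. These points $b$ fill a volume of at least $cd_z$. By (8) and convexity, $u(b)<u(z)$.

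For any such $a$ and $b$, the point $b'=b+(b-a)/10$ lies in $B_1$ and satisfies $-d_z<h_z(b')<0$. Thus $u(b')>u(z)$. The minimum of $u$ on the line $ab$ therefore lies in the segment $[a,b']\subset T_z$.

In polar coordinates for $b-a$, the volume of the pairs $(a,b)\in B_4\times B_4$ generating a given set of lines is at most $C$ times the measure of that set. Hence

$$\mu(T_z)\ge c\,\eta^nd_z^2.\tag{13}$$

*Few lines have their minimum in $S_j$.* Make a Vitali selection: go through the dyadic ranges of $d_z$ in decreasing order, each time adding a maximal family of sets $T_z$ disjoint from one another and from those already chosen. This gives countably many disjoint sets $T_{z_i}$. Each $z\in S_j$ can be assigned to an index $i$ for which $T_z$ meets $T_{z_i}$ and $d_z\le2d_{z_i}$.

Put $\sigma_i=2L^{-j}d_{z_i}$. Apply (9) with $R=R_{j+1}$ at a common point of $T_z$ and $T_{z_i}$, and use (12). The points assigned to $i$ satisfy

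$$|h_z(0)-h_{z_i}(0)|\le Cd_{z_i}/\eta,\qquad\delta_z(1)\le\sigma_i .$$

Divide them into at most $CL^j/\eta$ groups, in each of which $h_z(0)$ varies by at most $\sigma_i$. By (10), all functions $h_z$ of a group are within $C\sigma_i$ of one of them, say $h$.

A line with its minimum at $z$ is orthogonal to $\nu(z)$. So a line with its minimum in this group meets $B_r\cap\{|h|\le C\sigma_i\}$, and its direction satisfies $|\theta\cdot\nabla h|\le C\sigma_i$. These directions have measure at most $C\sigma_i$. For each of them, the projection of $B_r\cap\{|h|\le C\sigma_i\}$ on $\theta^\perp$ has width at most $C\sigma_i$ in one direction and at most $2r$ in the others. The lines of one group thus have measure at most $C\sigma_i^2r^{n-2}$.

Summing over the groups, and using (13) and disjointness, we obtain

$$\mu(S_j)\le Cr^{n-2}L^{-j}\eta^{-1}\sum_id_{z_i}^2\le Cr^{n-2}L^{-j}\eta^{-n-1}\mu(B_4)=C\,2^{-j}r^{n-2}\mu(B_4).$$

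Summation over $j$ proves (11).

*Sharpness.* In Theorem 2(a), take $\varphi$ almost entirely concentrated in the disc of radius $r/2$ about the first two coordinates of the center. The ratio of the two integrals in (11) is then at least $c(r/R)^{n-2}$.

Finally, every smooth function is a divergence. A negative function almost entirely concentrated in $B(x,r)$ violates (11) when $r/R$ is small. ∎

For $n\ge3$, Theorems 2 and 4 do not give an explicit list of all attainable divergences. Nor does the global construction bound the number of members in terms of $n$. Both questions remain open here.

## 4. STABILITY ANALYSIS

Suppose that member 0 has weight $1-p_0$. The committee can then be regarded as a single DM who has this member's preferences and errs on any pair of decisions with probability at most $p_0$. Errors within one step are dependent, since one member answers throughout the step.

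Theorems 3 and 4 of [13] assume, respectively, that the error probability is constant and that there are no constraints. The discussion preceding them mentions only the bound $p_0<1/2$. We show that this bound alone is insufficient when there is an equality constraint, as there is in the planning example of [13]. The device of writing a field as a positive combination of gradients comes from excess demand theory [8, 12].

Let $K\subset E^n$ be compact and convex, and let $D=K\times\{0\}\subset E^{n+1}$, with coordinates $(y,t)$. Since $\pi_D(y,t)=(\pi_Ky,0)$, only the $y$-component of the step matters.

**Theorem 5.** Let $Z$ be any smooth field on $K$, and let $w_0,\dots,w_n$ be any positive weights with sum 1. There is a committee on $D$ with these weights whose mean direction has $y$-component $\kappa Z$, for a constant $\kappa>0$.

Moreover, let $a_0\ne y^*$ be any two points of $K$, and let $0<p_0<1/2$. There is a committee in which member 0 has weight $1-p_0$ and most preferred admissible decision $(a_0,0)$, while method (1) converges to $(y^*,0)$ with probability 1 from every starting point in $D$.

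**Proof:**

Take a simplex with vertices $a_0,\dots,a_n$ whose interior contains all the points $y+Z(y)$, $y\in K$. The barycentric coordinates $\beta_i(y)$ of $y+Z(y)$ are smooth and positive, and

$$Z(y)=\sum_i\beta_i(y)(a_i-y).$$

For small $\kappa>0$, the functions

$$q_i(y)=\Big(\frac{w_i^2}{\kappa^2\beta_i(y)^2}-|y-a_i|^2\Big)^{1/2}$$

are smooth and positive on $K$. Extend them with compact support, and put

$$u_i(y,t)=\tfrac12|y-a_i|^2+\varepsilon q_i(y)\sin(t/\varepsilon)+Ct^2 .$$

For small $\varepsilon$ the $yy$-block of the Hessian is at least $\frac12\mathrm{Id}$. With $\varepsilon$ fixed, the other entries are bounded independently of $C$, apart from the summand $2C$. So $u_i$ is strongly convex for large $C$.

On $D$ its gradient is $(y-a_i,q_i)$, of length $w_i/(\kappa\beta_i)$. The $y$-component of (2) is therefore $\kappa\sum_i\beta_i(a_i-y)=\kappa Z$.

For the second assertion take $Z(y)=y^*-y$ and $w_0=1-p_0$. The simplex need only contain $y^*$ in its interior, so the prescribed point $a_0$ can be a vertex. Since the projection is nonexpansive and $|\xi^s|=1$,

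$$E\big(|y^s-y^*|^2\mid y^0,\dots,y^{s-1}\big)\le(1-2k\kappa\rho_s)\,|y^{s-1}-y^*|^2+\rho_s^2 .$$

By the Robbins–Siegmund theorem [15], almost surely $|y^s-y^*|^2$ converges and $\sum\rho_s|y^{s-1}-y^*|^2<\infty$. Since $\sum\rho_s=\infty$, the limit is zero. ∎

In this example every member ranks the admissible decisions by Euclidean distance from a fixed point. The freedom in the mean motion comes from the members' opinions about trial decisions that violate the constraint.
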